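# The Regret of Temporal Concatenation on Noisy Random Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal concatenation, introduced by Song and Xu, solves the two halves of a finite-horizon Markov decision process (MDP) separately and runs one solution after the other. We determine how its regret depends on transition noise. Consider a random $d$-regular directed graph with $n$ states, on which each move slips to an unintended edge with probability $\xi\le 1/3$, and let $L=\log_d n$. From a uniform initial state, the worst-case regret over all horizons and all rewards in $[0,1]$ is, up to factors depending only on $d$,
$$\min\left\{\frac{e^{\xi L}-1}{\xi},\ \frac{1}{\xi^2\log(1/\xi)}\right\}.$$
The regret is therefore not monotone in the noise. It has order $\log n$ without noise, rises to order $(\log n)^2/(\log\log n)^3$, and then falls to a constant, even though the diameter-based bound becomes polynomial in $n$.

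## 1 Introduction

We study what is lost when a long planning problem is cut in two. The temporal concatenation heuristic of Song and Xu [11] hands each half of the horizon to an MDP solver and joins the two policies. The halves can be solved in parallel, but the first policy may leave the system in a poor position for the second.

Song and Xu bound this loss by $\tau_\epsilon/(1-\epsilon)$ for rewards in $[0,1]$. Here the $\epsilon$-diameter $\tau_\epsilon$ is the time needed to steer any state distribution to within total variation distance $\epsilon$ of any other. Their main examples are graph traversal problems, in which the agent picks an edge and follows it except with a probability of at most $\xi$. Their guarantees for these problems weaken as $\xi$ grows. Their simulations point the other way: random instances with stochastic transitions have much smaller regret than random deterministic ones.

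Both effects are plausible. Noise makes it harder to recover from a poor position, but it also erodes the advantage of a good one. This leads to our question:

*Does noise help or hurt temporal concatenation, and by how much?*

**Preview of main results.** We answer the question for a typical regular directed graph, with matching upper and lower bounds that hold simultaneously for all $\xi\in[0,1/3]$. A little noise hurts, and can nearly square the regret. More noise helps: at any fixed $\xi>0$, the regret is bounded independently of the horizon and of the number of states, even for time-varying rewards chosen with knowledge of the graph. The turning point is governed by the size of the smallest set into which a controller can gather half of the probability mass, which we also estimate.

**Organization.** Section 2 sets up the model. Section 3 states the results and discusses related work. Section 4 works out consequences and examples, and Section 5 concludes. The proofs are in the appendices.

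**Notation.** The degree $d\ge2$ is fixed. Constants $c,C>0$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $d$; unnumbered constants may change from line to line. Logarithms without a subscript are natural, and $\log^+x=\max\{\log x,0\}$. The *density* of a measure $\mu$ on $n$ states is $x=n\mu$. Norms are normalized, $\|x\|_q=(n^{-1}\sum_s|x(s)|^q)^{1/q}$, and $\langle\mu,v\rangle=\sum_s\mu(s)v(s)$.

## 2 Problem Formulation and Performance Metric

### 2.1 System Set-up

Let $\sigma_1,\dots,\sigma_d$ be independent uniform permutations of $\mathcal S=\{1,\dots,n\}$. The directed multigraph $G$ has an edge $s\to\sigma_a(s)$ for each $s$ and $a$. Under action $a\in\{1,\dots,d\}$, the state $S_t$ follows edge $a$ with probability $1-\xi$. Otherwise it *slips* to one of the other $d-1$ edges, chosen uniformly. This is the $\xi$-stochastic graph traversal model of [11] with uniform slips, except that we do not require a self-loop.

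The horizon is $\{0,\dots,T-1\}$ with $T$ even. The expected rewards $r_t(s,a)\in[0,1]$ are arbitrary and may depend on $G$ and $\xi$. We write $V_t$ for the optimal value function from time $t$, and set $r_t=0$ and $V_t=0$ for $t\ge T$.

Policies may randomize and may use the whole history, including the edges traversed. Deterministic Markov policies attain all optimal values. In particular, they maximize every linear function of the law of $S_t$. The law of $S_t$ under any policy is therefore a mixture of its laws under deterministic Markov policies.

### 2.2 Temporal Concatenation

**Definition 1 (Temporal concatenation [11]).** The policy $\pi_{\rm TC}$ uses, before time $T/2$, an optimal policy for the rewards $r_0,\dots,r_{T/2-1}$ alone. From time $T/2$ on, it uses an optimal policy for the remaining rewards. Each of the two is optimal from every initial state.

### 2.3 Performance Metric

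**Definition 2 (Regret).** For an initial distribution $\mu_0$, the regret $\Delta$ is the expected total reward of an optimal policy $\pi^*$ minus that of $\pi_{\rm TC}$.

Let $\mu^\pi_t$ be the law of $S_t$ under $\pi$. Since $\pi_{\rm TC}$ earns at least as much as $\pi^*$ in the first half, we have, as in [11],
$$\Delta\le\big\langle\mu^{\pi^*}_{T/2}-\mu^{\pi_{\rm TC}}_{T/2},\,V_{T/2}\big\rangle.\tag{1}$$

## 3 Main Results

Define
$$L=\log_dn,\qquad h=\xi\log\frac1\xi,\qquad \rho(k)=\frac{e^{\xi k}-1}{\xi},\qquad k^*=\frac1\xi\log\Big(1+\frac1h\Big),$$
and
$$R=\rho(\min\{L,k^*\})=\min\Big\{\frac{e^{\xi L}-1}{\xi},\ \frac1{\xi^2\log(1/\xi)}\Big\}.$$
For $\xi=0$ we set $\rho(k)=k$ and $k^*=\infty$, so that $R=L$.

The three theorems below hold whenever $n$ is large and $G$ is *good*. This property, defined in Appendix B.1, does not involve $\xi$ or the rewards, and its probability tends to one as $n\to\infty$.

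**Theorem 1 (Upper bound on the regret).** *Let $\xi\in[0,1/3]$ and let $\mu_0$ be uniform. For every horizon and all rewards,*
$$\Delta\le CR.$$
*The same bound holds for every $\mu_0$ if $L\le k^*$, or if $\xi>0$ and $T\ge CL/h$.*

For fixed $\xi>0$, the bound depends on neither $n$ nor $T$. The next result shows that it has the right order at every noise level, including its logarithmic factor.

**Theorem 2 (Lower bound on the regret).** *Let $\xi\in[0,1/3]$ and let $\mu_0$ be uniform. There are a horizon $T=O(R)$ and rewards such that, however ties are broken in Definition 1,*
$$\Delta\ge cR.$$

The threshold $k^*$ has a direct meaning, which does not involve rewards.

**Theorem 3 (Smallest set that can be occupied).** *Let $\xi\in(0,1/3]$ and let $\mu_0$ be uniform. The least size of a set $X$ such that $\mu^\pi_t(X)\ge1/2$ for some policy $\pi$ and some time $t$ is*
$$n\,d^{-\min\{L,k^*\}\pm O(1/\xi)}.$$

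An informal calculation explains these formulas. Say that a set of $nd^{-k}$ states has *depth* $k$. Entering it takes about $k$ consecutive moves without a slip, and hence time about $\rho(k)$. Slips disperse the mass that has entered, reducing its depth at a rate of order $h$. The entry time changes by a constant factor when the depth changes by $1/\xi$, so a positional advantage lasts for about $1/(\xi h)$ steps. Entry and dispersal balance when $\rho(k)=1/(\xi h)$, that is, at $k=k^*$.

The main work is to show that no policy beats this calculation, although a policy can use the entire graph and an arbitrarily long time. The proofs are in Appendix A.

### 3.1 Related Work

Song and Xu [11] prove the $\epsilon$-diameter bound and show that it is essentially attained on a family of deterministic instances. Their estimates for noisy graphs are upper bounds, and they suggest that a small $\epsilon$-diameter may explain the low regret of their random stochastic instances. Section 4.2 shows that this cannot be the explanation in our model. The diameter of Jaksch, Ortner and Auer [9] bounds the span of the value function for time-homogeneous rewards, but not for time-varying ones [11, Appendix B].

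Controlled walks on graphs go back at least to Azar et al. [1], who ask how much a controller can raise stationary probabilities. Georgakopoulos et al. [5] study hitting and cover times, and Zuckerman [12] studies the robustness of reversible chains to adversarial perturbation. These works start from a random walk and add some control. We start from full control and add some noise. For uncontrolled sparse random chains, Bordenave, Caputo and Salez [2] show that the entropy of a step determines the mixing time.

Closest to our spreading estimate is the work of Doron, Moshkovitz, Oh and Zuckerman [4]. They show that adversarial walks with enough entropy per step on suitable lossless expanders reach a bounded entropy deficiency. We take from them the idea of tracking an $\ell_q$ norm with $q$ slightly above one. In our setting the degree may be two, the entropy of a step may tend to zero, and the deficiency is needed to within an additive $O(1/\xi)$. Losing a constant factor in $k^*$ would change the power of $\xi$ in Theorem 1.

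We obtain this precision from a fractional orientation of the edges. The link between sparsity and orientations is classical; see Hakimi [8] and Hajek [7]. Our version gives a sharper constraint along directed paths than along other paths. The closure step in Lemma 1 is of the kind used by Shelah and Spencer [10]. To our knowledge, neither the law in Theorems 1 and 2 nor its non-monotonicity has appeared before.

## 4 Examples and Illustrative Applications

### 4.1 The Worst Noise Level

The first term in $R$ increases with $\xi$ and the second decreases. They cross at $\xi=(1+o(1))(\log L)/L$. Theorems 1 and 2 give the following orders, for fixed $a\in(0,1)$.

| Noise level $\xi$ | Worst-case regret |
|---|---|
| at most $1/L$ | $L$ |
| $a(\log L)/L$ | $L^{1+a}/\log L$ |
| the crossing point | $L^2/(\log L)^3$ |
| $L^{-a}$ | $L^{2a}/\log L$ |
| a positive constant | $1$ |

The regret returns to its noiseless order only when $\xi$ is of order $(L\log L)^{-1/2}$.

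### 4.2 Comparison with the $\epsilon$-Diameter

Let $j=\lfloor L/3\rfloor$. Exploring $j$ steps backwards from state 1 reveals $O(n^{1/3})$ edges. With probability $1-O(n^{-1/3})$, the $d^j$ paths found start at distinct states. In that case no policy is at state 1 at a given time $t\ge j$ with probability above $(1-\xi)^j$.

If $\epsilon<1$ and $\tau_\epsilon$ is finite, then every state is reachable from a given one in exactly $\tau_\epsilon$ steps, so $\tau_\epsilon\ge L$. Hence
$$\frac{\tau_\epsilon}{1-\epsilon}\ge L(1-\xi)^{-\lfloor L/3\rfloor}.$$
For fixed $\xi>0$, the diameter bound is thus at least a positive power of $n$, while the regret is bounded.

### 4.3 A Graph without the Peak

In the de Bruijn graph, a state is a word of $L$ letters from a $d$-letter alphabet. A move appends a letter and deletes the oldest one. Two walks that receive the same letters coincide after $L$ steps, so $\max V_t-\min V_t\le L$. By (1), the regret is at most $L$ for every $\xi$. This graph is $d$-regular and has diameter $L$, so those two properties alone do not produce the peak.

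### 4.4 More than Two Sub-instances

With a uniform start and $N$ blocks of any lengths, the regret is at most $C(N-1)R$. To see this, let $\pi^{(i)}$ follow concatenation for $i$ blocks and act optimally afterwards. As in (1), the loss from replacing $\pi^{(i-1)}$ by $\pi^{(i)}$ is at most $\langle\mu_t^{\pi^{(i-1)}}-\mu_t^{\pi^{(i)}},V_t\rangle$, where $t$ is the $i$th cut. The proof of Theorem 1 bounds this quantity by $CR$ for any two policies and any $t$.

## 5 Conclusion

On a random regular directed graph, the worst-case regret of temporal concatenation is the smaller of two times: the time to reach a prescribed state, and the time for noise to erase a positional advantage. The first grows with the noise and the second shrinks, so the heuristic is at its worst when the dynamics are almost deterministic.

Our constants are not optimized, and the peak is an asymptotic statement. The lower bound also uses rewards that change over time. Whether time-homogeneous rewards can produce the same peak remains open, as does the construction of explicit graphs obeying the same law.

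# Appendices

## A Proofs of Main Results

Both bounds rest on one device. Within any small set of states, we assign each edge a *credit* in $[0,1]$. Credit grows by at most $1/\ell$ per step along a directed path, is divided when paths split, and is spent when paths merge. Because slips split paths, a noisy walk rarely holds much credit.

*Upper bound (Appendix A.2).* Concentrating probability mass requires merging, and hence credit. We deduce that no policy concentrates mass much beyond depth $k^*$. A policy that starts behind can then catch up by pursuing the best states at that depth.

*Lower bound (Appendix A.3).* We build a small set that a prepared policy can occupy for a long time. After a slight enlargement, entering this set requires full credit, so an unprepared policy needs time of order $R$ to get in.

### A.1 Properties of Good Graphs

The first two lemmas are proved in Appendix B. For an integer $\ell$ at least a large constant $\ell_0$, put
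$$m_\ell=nd^{-\ell}\ell^{-14},\qquad b_\ell=\log_d(\ell+1).$$
An *$\ell$-credit function* on $U\subseteq\mathcal S$ assigns a number $\alpha_f\in[0,1]$ to each edge $f$ with an endpoint in $U$, so that at every $v\in U$,
$$\alpha_f\le\alpha_g+\frac1\ell\quad\text{for each edge $g$ into $v$ and each edge $f$ out of $v$},\tag{2}$$
$$\sum_{g\text{ into }v}(1-\alpha_g)+\sum_{f\text{ out of }v}\alpha_f\le1+\frac{1+b_\ell}{\ell}.\tag{3}$$

**Lemma 1 (Credit functions).** *Every set $\Sigma$ with $|\Sigma|\le m_\ell$ lies in a set $\overline\Sigma$ with $|\overline\Sigma|\le\ell^3|\Sigma|$ and the following property. Every $U$ disjoint from $\overline\Sigma$ with $|U|\le m_\ell$ has an $\ell$-credit function that equals 1 on all edges from $U$ to $\overline\Sigma$. In particular, taking $\Sigma=\emptyset$, every set of size at most $m_\ell$ has an $\ell$-credit function.*

**Lemma 2 (Pursuit).** *There are constants $c_0\in(0,1/4]$ and $C$ such that the following hold for $k\ge1$ and $\lambda=\lambda(k)=\lceil k+C\log^2(k+2)\rceil$.*

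*(a) If $|Z|\ge nd^{-k}$, then at least $c_0n$ states have a path of length exactly $\lambda$ to $Z$.*

*(b) Let $Z_0,Z_1,\dots$ be sets of size at least $nd^{-k}$, and let $S_0$ have density $x$. There are a policy and a stopping time $\tau$ with $S_\tau\in Z_\tau$ and*
$$\mathbb E\tau=O\Big(\mathbb E\log^+x(S_0)+\sum_{i=1}^{\lambda}(1-\xi)^{-i}\Big).$$

We use part (b) only when $1\le k\le k^*+O(1/\xi)$. In that range $\xi^2\lambda$ and $\xi(\lambda-k)$ are bounded, so
$$\sum_{i=1}^{\lambda}(1-\xi)^{-i}\le\min\{\lambda,1/\xi\}\,e^{(\xi+\xi^2)\lambda}=O(\rho(k)).\tag{4}$$

The *likelihood* of a path under a deterministic policy is the product of the probabilities of its edges. Each step adds, in expectation, the entropy
$$H=-(1-\xi)\log(1-\xi)+\xi\log\frac{d-1}{\xi}=O(h)$$
to the negative log-likelihood.

It is convenient to write credits multiplicatively. Define the *labels*
$$z_f=(1-\xi)^{\ell(1-\alpha_f)}\in[z_{\min},1],\qquad z_{\min}=(1-\xi)^\ell,$$
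and let $\varphi(z)=3z-z^2$. This function increases on $[0,3/2]$. On $[0,1]$ it satisfies $\varphi'\ge1$ and $2z\le\varphi(z)\le\min\{3z,2\}$. Below, $\xi_0$ is a sufficiently small constant.

**Lemma 3 (One step).** *Let $0<\xi\le\xi_0$ and $\ell_0\le\ell\le\xi^{-2}$, and fix an $\ell$-credit function on $U$. Let $g,g'$ be distinct edges into $v\in U$, and let $f,f'$ be distinct edges out of $v$. Then*
$$z_f\le\frac{z_g}{1-\xi},\qquad z_fz_{f'}\le2z_{\min}z_g,\qquad z_f\le2z_gz_{g'}.\tag{5}$$
*If $(p_f)$ is the distribution of the outgoing edge under any action at $v$, then*
$$\sum_fp_f\varphi(z_f)\le\varphi(z_g)-\xi z_g^2+12\xi z_{\min}.\tag{6}$$

*Proof.* The first inequality in (5) is (2). The other two follow by keeping three terms of (3), since $(1-\xi)^{-(1+b_\ell)}\le2$ when $\xi_0$ is small.

Let $z\ge z'$ be the two largest outgoing labels. Every $p_f$ is at most $1-\xi$, so the left side of (6) is at most $(1-\xi)\varphi(z)+\xi\varphi(z')$. If $z<z_g/2$, this is at most $\varphi(z_g/2)\le\varphi(z_g)-z_g/2$, which suffices. Otherwise (5) gives $z'\le4z_{\min}$, so $\varphi(z')\le12z_{\min}$, and
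$$(1-\xi)\varphi(z)\le(1-\xi)\varphi\Big(\frac{z_g}{1-\xi}\Big)=3z_g-\frac{z_g^2}{1-\xi}\le\varphi(z_g)-\xi z_g^2.\qquad\blacksquare$$

### A.2 Proof of Theorem 1

The key step is the following bound on how much any policy can concentrate the state.

**Lemma 4 (Spreading).** *For $\xi\in(0,1/3]$ there are $\beta\asymp\xi$, an integer $W\asymp1/(\xi h)$, and $\hat k\in[1,k^*+O(1/\xi)]$ with the following property. Put $q=1+\beta$ and $K=d^{\hat k\beta/q}$. Then $K\ge16$, and under every policy the densities $x_j$ of $S_j$ satisfy*
$$\|x_j\|_q\le8\cdot2^{-j/W}\|x_0\|_q+K/4\qquad\text{for all }j\ge0.\tag{7}$$

*Proof.* An action with noise $\xi\in(\xi_0,1/3]$ is a mixture of actions with noise $\xi_0$, so the parameters for $\xi_0$ serve for that whole range. We may therefore assume $\xi\le\xi_0$. By convexity of the norm, we may also assume that the policy is deterministic and Markov.

Set
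$$\beta=\frac{\xi}{400\log d},\qquad\gamma=\frac{\beta h}{20},\qquad W=\Big\lceil\frac{2\log8}{\gamma}\Big\rceil.$$
Let $\ell$ be the least integer with $12\xi(1-\xi)^\ell\le\beta h/4$. Then $z_{\min}\asymp h$ and $\ell\le k^*+O(1/\xi)$. For small $\xi_0$ we also have $z_{\min}\ge\xi$ and $\ell_0\le\ell\le\xi^{-2}$.

*Step 1: a local inequality.* Let $|U|\le m_\ell$ and take an $\ell$-credit function on $U$. Give edges and vertices the weights
$$w_f=1+\varphi(z_f)\in[1,3],\qquad\omega(v)=\Big(\sum_{g\text{ into }v}w_g^{-1/\beta}\Big)^{-\beta}\in[d^{-\beta},3].$$
We claim that for every $v\in U$ and every action,
$$A:=\sum_{f\text{ out of }v}p_f^{\,q}\,w_f\le e^{-\gamma}\omega(v).\tag{8}$$

Let $z_1\le z_2$ be the two smallest incoming labels, with weights $w_1\le w_2$. The slip edges alone give $\sum_f(p_f-p_f^q)\ge\xi(1-\xi^\beta)\ge\beta h/2$. Together with $w_f\ge1$, inequality (6) and the choice of $\ell$, this yields
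$$A\le w_1-\xi z_1^2-\beta h/4.\tag{9}$$

Suppose first that $z_2>2z_1$. By (5), $\xi\le z_{\min}\le2z_1z_2\le z_2^2$. Hence $w_2-w_1\ge z_2/2\ge\sqrt\xi/2$, and for small $\xi_0$,
$$(d-1)(w_1/w_2)^{1/\beta}\le d\exp\big(-\sqrt\xi/(6\beta)\big)\le h/30.$$
Thus $\omega(v)\ge w_1e^{-\beta h/30}$. Since (9) gives $A\le w_1e^{-\beta h/12}$, we obtain (8).

Suppose instead that $z_2\le2z_1$. We show that $A\le w_1-\xi/64$. If $z_1\ge1/8$, this follows from (9). If $z_1<1/8$, then (5) gives $\xi\le z_f\le4z_1^2\le z_1/2$ for every outgoing $f$, and so
$$A\le1+\varphi(z_1/2)\le w_1-z_1/2\le w_1-\sqrt\xi/4\le w_1-\xi/64.$$
Since $\omega(v)\ge d^{-\beta}w_1$, we get $A/\omega(v)\le\exp(\xi/400-\xi/192)\le e^{-\gamma}$. This proves (8).

*Step 2: contraction inside $U$.* Let a nonnegative density $y_0$ supported on $U$ evolve under the policy, starting at any time, and discard all mass that leaves $U$. Call the resulting densities $y_j$. If amounts $u_g$ arrive at $v$ along its incoming edges, Hölder's inequality gives
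$$\omega(v)\Big(\sum_gu_g\Big)^q\le\sum_gu_g^q\,w_g.$$
Summing over $v\in U$ and applying (8) at the tails of the edges, we obtain $\sum_v\omega(v)y_{j+1}(v)^q\le e^{-\gamma}\sum_v\omega(v)y_j(v)^q$. Since $3d^\beta\le4$ and $q\le2$,
$$\|y_j\|_q\le4e^{-\gamma j/2}\|y_0\|_q.\tag{10}$$

*Step 3: mass entering $U$.* Put $M=(W+1)e^{1/\xi}n/m_\ell$, and now take
$$U=\{s:\ x_t(s)\ge Me^{-1/\xi}\text{ for some }0\le t\le W\}.$$
Then $|U|\le m_\ell$. An unmarked walk becomes *marked* at time $t$ if $x_t(S_t)\ge M$. A marked walk loses its mark when $x_t(S_t)<Me^{-1/\xi}$. Up to time $W$, a marked walk lies in $U$.

Along a step of probability $p$, the quantity $\log x_t(S_t)$ falls by at most $\log(1/p)$. The expected sum of its decreases up to time $W$ is therefore at most $WH$. Each loss of a mark uses a decrease of at least $1/\xi$, on disjoint time intervals. So the expected number of markings is at most $1+\xi WH=O(1)$.

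Let $a_t$ be the density of the walks that become marked at time $t$. Then $a_0\le x_0$ and $\sum_{t\le W}\|a_t\|_1=O(1)$. The unmarked density is always at most $M$, so $a_t\le dM$ for $t\ge1$. By Hölder's inequality and $(dW)^\beta=O(1)$,
$$\sum_{t=1}^W\|a_t\|_q\le(dM)^{\beta/q}\sum_{t=1}^W\|a_t\|_1^{1/q}=O\big((dMW)^{\beta/q}\big)=O(M^{\beta/q}).$$

The marked density at time $j$ is at most the sum over $t\le j$ of the densities $a_t$, each evolved to time $j$ as in Step 2. The unmarked density has norm at most $M^{\beta/q}$. By (10), for a constant $C_1\ge1$,
$$\|x_j\|_q\le4e^{-\gamma j/2}\|x_0\|_q+C_1M^{\beta/q},\qquad0\le j\le W.$$
At $j=W$ the first coefficient is at most $1/2$. Iterating over windows of length $W$ gives (7) with $K=36C_1M^{\beta/q}$. Finally,
$$\hat k=\log_dM+\frac q\beta\log_d(36C_1)=\ell+O(1/\xi)\le k^*+O(1/\xi).\qquad\blacksquare$$

We now prove Theorem 1.

*Case 1: $L\le k^*$.* Start at any state at time $t$. Apply Lemma 2(b) with $k=L$, where $Z_j$ is the set of maximizers of $V_{t+j}$. Since rewards lie in $[0,1]$,
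$$V_t(s)\ge\mathbb E\big[\max V_{t+\tau}\big]\ge\max V_t-\mathbb E\tau.$$
By (4), $\mathbb E\tau=O(L+\rho(L))=O(R)$. Now (1) gives the result for every $\mu_0$.

*Case 2: $L>k^*$.* Here $R=1/(\xi h)\asymp W$. Let $\mathcal C$ be the set of distributions whose density has $q$-norm at most $K$, and put
$$V_t^+=\max_{\mu\in\mathcal C}\langle\mu,V_t\rangle,\qquad V_t^-=\min_{\mu\in\mathcal C}\langle\mu,V_t\rangle.$$
By (7), a uniform start gives $\mu_t^\pi\in\mathcal C$ for all $\pi$ and $t$. Any start has $\|x_0\|_q\le n^{\beta/q}$, so it gives $\mu^\pi_t\in\mathcal C$ once $t\ge W\beta\log_2n=O(L/h)$. By (1), it remains to show that $V_t^+-V_t^-=O(R)$.

Choose $t$ to maximize this difference, and let $j\ge5W$. By (7), any $j$ steps take a distribution in $\mathcal C$ to one with norm at most $K/2$. Rewards are nonnegative, so $V_t^-\ge V_{t+j}^-$. The choice of $t$ then gives
$$V_{t+j}^+\le V_t^+.\tag{11}$$

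Let $Q_j$ be the $\lceil nd^{-\hat k}\rceil$th largest entry of $V_{t+j}$. Run an optimal policy for $j$ steps from a distribution attaining $V_t^+$, and call the resulting distribution $\mu$. Fewer than $nd^{-\hat k}$ states have value above $Q_j$. By Hölder's inequality, their $\mu$-mass is at most $(K/2)d^{-\hat k\beta/q}=1/2$.

We can therefore write $\mu=(\mu'+\mu'')/2$ for distributions $\mu',\mu''$, with $\mu''$ supported on $\{V_{t+j}\le Q_j\}$. Since $\mu'\le2\mu$, we have $\mu'\in\mathcal C$. Hence $V_t^+\le j+(V_{t+j}^++Q_j)/2$, and (11) gives
$$Q_j\ge V_t^+-2j\qquad\text{for all }j\ge5W.\tag{12}$$

Now start at time $t$ from a distribution attaining $V_t^-$, and take $5W$ arbitrary steps. The resulting density $x$ has norm at most $K$, so Jensen's inequality gives
$$\mathbb E\log^+x(S_{t+5W})\le\beta^{-1}\log(1+K^q)=O(\hat k+1/\xi).$$
From there, use Lemma 2(b) to pursue the sets $\{V_{t+j}\ge Q_j\}$. By (4), the total elapsed time $\tau\ge5W$ satisfies $\mathbb E\tau=O(W+\rho(\hat k))=O(R)$. By (12),
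$$V_t^-\ge\mathbb EQ_\tau\ge V_t^+-2\,\mathbb E\tau.$$
This proves Theorem 1. $\blacksquare$

### A.3 Proof of Theorem 2

In the first half we pay an arbitrarily small positive reward for action 1, and nothing otherwise. This forces $\pi_{\rm TC}$ to play action 1 throughout that half. The transition matrix of this action is doubly stochastic, so $\pi_{\rm TC}$ reaches the cut with the uniform distribution.

It therefore suffices to find second-half rewards for which some policy, using the first half to prepare, earns $cR$ more than any policy that starts the second half from the uniform distribution. Let $k=\min\{L,k^*\}\ge1$, and let $C_0$ be a large constant, fixed in Case 2.

*Case 1: $\xi k\le C_0$.* Here $R=O(k)$. Let $k'=\max\{k,k_1\}$ for a large constant $k_1$, so that $k'\le L$ and $\lambda=\lambda(k')\le1.1k'$. Take a set $Z$ of size $\lceil nd^{-k'}\rceil$ and let $T=2\lambda$. At time $\lambda+i$, for $0\le i\le k'/10$, pay 1 on $\sigma_1^i(Z)$. Pay nothing else in the second half.

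By Lemma 2(a), a prepared policy collects each of these rewards with probability at least $c_0(1-\xi)^{1.2k'}$. From a uniform distribution at the cut, the density after $i$ steps is at most $d^i$, so the corresponding probability is at most $2d^{-0.9k'}$. Since $(2/3)^{1.2}>2^{-0.9}$, the second bound is at most half the first when $k_1$ is large. As $\xi k'=O(1)$, the difference in expected reward is at least a constant multiple of $k'$, and hence of $R$.

*A set that can be held.* The following construction is valid for every $\xi\in(0,1/3]$. Take $|Z|=\lceil nd^{-k}\rceil$. By Lemma 2(b), (4) and Markov's inequality, there is an integer $t_1$ with $R\le t_1=O(R)$ such that, from a uniform start, some policy visits $Z$ by time $t_1$ with probability at least $3/4$. After the visit, let it play action 1.

Let $\Sigma$ consist of the endpoints of all paths from $Z$ that have length at most $2t_1$ and likelihood at least $\exp(-8t_1H)$ under action 1. The $2t_1$ steps after the visit form such a path with probability at least $3/4$, and then so do all their prefixes. Hence
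$$\mathbb P(S_t\in\Sigma\text{ for all }t_1\le t\le2t_1)\ge1/2.\tag{13}$$
For each starting state and length, there are at most $\exp(8t_1H)$ such paths. Since $R\le1/(\xi h)$, we have $t_1H=O(1/\xi)$. For a constant $C_2$, it follows that
$$|\Sigma|\le nd^{-k+C_2/\xi},\qquad(t_1+1)\exp(16t_1H)\le d^{C_2/\xi}.\tag{14}$$

*Case 2: $\xi k>C_0$.* Let $T=2t_1$ and $t_2=\lceil c_1R\rceil\le t_1$, for a small constant $c_1$. Pay 1 on $\Sigma$ during the first $t_2$ steps of the second half, and nothing else in that half. By (13), a prepared policy earns at least $t_2/2$. We show that, from a uniform start, every deterministic Markov policy visits $\Sigma$ within $t_2$ steps with probability at most $1/4$. The difference in reward is then at least $t_2/4$, as required.

Put $\ell=\lfloor k-(C_2+1)/\xi\rfloor$. Since $C_0<\xi k\le\log(1+1/h)$, a large $C_0$ makes $\xi$ as small as we wish. In particular, we may assume that $\xi\le\xi_0$, that $\ell_0\le\ell\le\xi^{-2}$, and that $\ell^{14}\le d^{1/\xi}$. As $nd^{-k}\ge1$, both bounds in (14) are then at most $m_\ell$.

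Let $\overline\Sigma$ be given by Lemma 1, so that $|\overline\Sigma|\le nd^{-\ell}$. Put $t_0=\lfloor\ell/2\rfloor$. The fraction of states with a path of length at most $t_0$ to $\overline\Sigma$ is at most $2d^{t_0-\ell}\le1/16$. Fix any other starting state $s$, and count time from the cut.

Let $U$ be the set of states outside $\overline\Sigma$ that are endpoints of paths from $s$ with length at most $t_1$ and likelihood at least $\exp(-16t_1H)$ under the given policy. By (14), $|U|\le m_\ell$. With probability at least $15/16$, the walk stays in $U\cup\overline\Sigma$ up to time $t_1$.

Take the credit function on $U$ from Lemma 1. For $i\ge1$, let $Y_i$ be the label of the $i$th edge of the walk if $S_0,\dots,S_{i-1}\in U$, and let $Y_i=0$ otherwise. Then
$$\mathbb E[\varphi(Y_{i+1})\mid\text{first $i$ steps}]\le\varphi(Y_i)-\xi Y_i^2+12\xi z_{\min}.\tag{15}$$
Indeed, this is (6) if $S_0,\dots,S_i\in U$, and otherwise the left side is zero. Summing (15) over $1\le i\le t_0$ gives a deterministic time $i_0\le t_0$ with
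$$\mathbb EY_{i_0}^2\le\frac2{\xi t_0}+12z_{\min}.$$

If the walk stays in $U\cup\overline\Sigma$ and visits $\Sigma$ by time $t_2$, then its first entry into $\overline\Sigma$ gives $Y_i=1$ for some $i\in(t_0,t_2]$. This is impossible when $t_2\le t_0$. When $t_2>t_0$, (15) shows that $\varphi(Y_i)+12\xi z_{\min}(t_2-i)$ is a nonnegative supermartingale for $i_0\le i\le t_2$. Since $\varphi(1)=2$, the maximal inequality bounds the probability of this event by
$$\frac32\Big(\frac2{\xi t_0}+12z_{\min}\Big)^{1/2}+6\xi z_{\min}t_2.\tag{16}$$

We have $z_{\min}\le e^{C_2+2-\xi k}$, $\xi t_2\le c_1e^{\xi k}+1$, and $\xi t_0\ge(C_0-C_2)/2-2$. Choosing $c_1$ small and $C_0$ large makes (16) at most $1/8$. The total probability of visiting $\Sigma$ is then at most $1/16+1/16+1/8=1/4$. This proves Theorem 2. $\blacksquare$

### A.4 Proof of Theorem 3

The upper bound on the size follows from (13) and (14). Conversely, Lemma 4 gives $\|x_t\|_q\le K$ from a uniform start. If $\mu_t^\pi(X)\ge1/2$, then Hölder's inequality gives $1/2\le K(|X|/n)^{\beta/q}$. Thus
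$$|X|\ge2^{-q/\beta}nd^{-\hat k}\ge nd^{-k^*-O(1/\xi)}.$$
Also $|X|\ge1=nd^{-L}$. $\blacksquare$

## B Proofs of Additional Theoretical Results

### B.1 Almost All Graphs Are Good

Let $E(U)$ be the set of edges with both endpoints in $U$. Let $\zeta(U)$ count the vertices of $U$ that lack an incoming edge or lack an outgoing edge in $E(U)$. Let $P$ be the average of the $d$ permutation matrices, which is the transition matrix under a uniformly random action. We call $G$ *good* if it has the following two properties.

**(G1)** On vectors of mean zero, $P^{10}$ has $\ell_2$ operator norm at most $1/2$.

**(G2)** For every integer $\ell\ge\ell_0$ and every $U$ with $|U|\le nd^{-\ell}\ell^{-10}$,
$$|E(U)|-|U|\le\frac{|U|+\zeta(U)\log_d\ell}{\ell}.$$

**Lemma 5.** *The probability that $G$ is good tends to one as $n\to\infty$.*

*Proof.* For (G1) we use two published results. Bordenave and Collins [3] show that the norm of a fixed polynomial in independent uniform permutation matrices, restricted to vectors of mean zero, converges in probability to the norm of the same polynomial in the regular representation of the free group. Haagerup [6] shows that a combination of reduced words of length $j$ has norm at most $j+1$ times the Euclidean norm of its coefficients in that representation. The limit for $P^{10}$ is therefore at most $11d^{-5}<1/2$.

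For (G2), fix $\ell$ and consider an inclusion-minimal violating set $U$. Its induced graph is connected when directions are ignored, since the inequality is additive over components. It has minimum degree at least two, since deleting a leaf preserves $|E(U)|-|U|$ and does not increase $\zeta$. Write $u=|U|$ and $\chi=|E(U)|-u\ge1$. The violation says that
$$d^u\ell^{\zeta(U)}<d^{\ell\chi},\qquad\text{and in particular}\qquad u<\ell\chi.\tag{17}$$
At most $2\chi$ vertices have degree three or more.

Each vertex has $2d$ *ports*, one for each $\sigma_a$ and each $\sigma_a^{-1}$. Explore the induced graph breadth first from a root. Call a vertex *plain* if it is not the root and has exactly one incoming and one outgoing edge. Record one letter per vertex, in order of discovery. For a plain vertex, record the index $a\in\{1,\dots,d\}$ of the port through which it was not discovered. For any other vertex, record its set of used ports, which has at most $4^d$ possible values.

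If $r$ denotes the number of non-plain letters in a word, then
$$\sum_{\text{words of length }u}d^{-u}\ell^{-r}\le(1+4^d/\ell)^u\le C^\chi.$$
The word of $U$ has $r\le\zeta(U)+2\chi+1$, so (17) gives $d^u\ell^r\le d^{\ell\chi}\ell^{2\chi+1}$. At most $C^\chi d^{\ell\chi}\ell^{2\chi+1}$ words satisfy this inequality.

Exactly $\chi+1$ of the $u+\chi$ explored edges lead to a vertex already discovered. Their positions can be chosen in at most $\binom{u+\chi}{\chi+1}\le(2e\ell)^{\chi+1}$ ways. Given the root, the word and these positions, reveal the permutations as the exploration requires, stopping if the description is contradicted. Each designated edge reaches a discovered vertex with conditional probability at most $u/(n-u)\le2u/n$.

The probability of a minimal violation with parameters $(\ell,\chi,u)$ is therefore at most
$$n\,C^\chi d^{\ell\chi}\ell^{2\chi+1}\Big(\frac{4e\ell u}{n}\Big)^{\chi+1}\le4eu\ell^2\Big(\frac{C'\ell^3d^\ell u}{n}\Big)^\chi.$$
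For fixed parameters this tends to zero. For admissible parameters it is at most $4e\chi\ell^3(C'\ell^{-7})^\chi$, which does not depend on $n$ and is summable over $u<\ell\chi$, $\chi\ge1$ and $\ell\ge\ell_0$. Dominated convergence completes the proof. $\blacksquare$

### B.2 Proof of Lemma 1

Write $b=b_\ell$. Call a nonempty set $Y$ *dense over* $\Gamma$ if it is disjoint from $\Gamma$, has size at most $m_\ell$, and satisfies
$$|E(\Gamma\cup Y)|-|E(\Gamma)|>|Y|+\frac{|Y|+b\zeta'}{\ell},$$
where $\zeta'$ counts the vertices of $Y$ that lack an incoming or an outgoing edge in $E(\Gamma\cup Y)$.

*The closure.* Start with $\Gamma=\Sigma$ and keep adding dense sets. Suppose that $y$ vertices have been added, and let $\zeta''$ be the sum of the corresponding values of $\zeta'$. Then $\zeta(\Gamma)\le|\Sigma|+\zeta''$. As long as (G2) applies to $\Gamma$ with parameter $\ell+1$,
$$-|\Sigma|+\frac{y+b\zeta''}{\ell}\le|E(\Gamma)|-|\Gamma|\le\frac{(1+b)|\Sigma|+y+b\zeta''}{\ell+1}.$$
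This gives $y\le2\ell(\ell+1)|\Sigma|$. One further addition leaves $|\Gamma|\le\ell^3m_\ell$, which is still within the range of (G2) for large $\ell_0$. By induction, the bound on $y$ holds throughout. The process therefore stops at a set $\overline\Sigma$ of size at most $\ell^3|\Sigma|$ over which no set is dense.

*The credits.* Regard each edge $f$ as a unit load, with $\alpha_f$ placed on its port at the tail and $1-\alpha_f$ on its port at the head. An edge between $U$ and $\overline\Sigma$ places its whole load on the endpoint in $U$. An edge between $U$ and any other outside vertex places its whole load outside. The loads of edges within $U$ are to be chosen.

For $v\in U$, let $o(v)$ be the maximum of the following expressions:

- the load on one incoming and one outgoing port of $v$, minus $1/\ell$, for each such pair;
- the total load on $v$, minus $(1+b)/\ell$.

Conditions (2) and (3) say exactly that $o(v)\le1$. Choose the loads to minimize $\max_vo(v)$ and, subject to that, the size of the set $Y$ of maximizers. Suppose that the maximum exceeds 1.

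At each $v\in Y$, some expression attaining $o(v)$ has all of its positively loaded ports on edges to or from $Y\cup\overline\Sigma$. Otherwise we could move a little load away from $v$ along every positively loaded edge joining it to $U\setminus Y$. This would lower $o(v)$ without creating a new maximizer, contrary to the choice of loads.

Hence $v$ carries more than $1+1/\ell$ from the edges in $E(\overline\Sigma\cup Y)$. If the expression is a pair, both of its loads are positive, so $v$ has an incoming and an outgoing edge in this set. If it is the total, $v$ carries more than $1+(1+b)/\ell$ from this set. Summing over $v\in Y$ shows that $Y$ is dense over $\overline\Sigma$, a contradiction. $\blacksquare$

### B.3 Proof of Lemma 2

*Part (a).* Let $X_j$ be the set of states with a path of length exactly $j$ to $Z$. Its size is nondecreasing in $j$, because $\sigma_1^{-1}(X_j)\subseteq X_{j+1}$. Put
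$$N_j=\sum_{i=0}^j|X_i|,\qquad\kappa_j=\log_d(n/N_j).$$
Let $J$ be the first index with $\kappa_J<\bar\kappa$, for a large constant $\bar\kappa$.

For $1\le j<J$, take $\ell=\lfloor\kappa_j/2\rfloor$. Then $N_j\le m_\ell$, so $X_0\cup\dots\cup X_j$ has an $\ell$-credit function. Every edge into $X_i$ has its tail in $X_{i+1}$. Summing the unit loads of these edges over $i<j$ and using (3), we obtain
$$dN_{j-1}\le\Big(1+\frac{1+b_\ell}{\ell}\Big)N_j.$$
Therefore
$$\kappa_{j-1}-\kappa_j\ge1-C\frac{\log\kappa_j}{\kappa_j}\ge\frac12.\tag{18}$$
The numbers $\kappa_1,\dots,\kappa_{J-1}$ are $1/2$-separated and lie in $[\bar\kappa,k]$. Summing (18) gives $J\le k+O(\log^2(k+2))$, so $J\le\lambda$ for a suitable constant in the definition of $\lambda$.

If $J\ge2$, then (18) gives $N_{J-1}\ge\sqrt d\,N_{J-2}$. Hence $|X_J|\ge|X_{J-1}|\ge N_{J-1}/4$, and so $|X_J|\ge N_J/5$. The last inequality is immediate when $J\le1$. In all cases $|X_\lambda|\ge|X_J|\ge nd^{-\bar\kappa}/5$, which proves (a).

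*Part (b).* Call a density $x$ *flat* if $\|x-1\|_2\le c_0/4$. By (G1), taking $O(1+\log\|x\|_2)$ uniformly random actions makes any density flat.

We first reduce to a flat start. Observe $I=\lceil\log_2^+x(S_0)\rceil$, and let $\theta_i=\mathbb P(I=i)$. Given $I=i$, the density is at most $2^i/\theta_i$, so it can be made flat in $O(1+i+\log(1/\theta_i))$ steps. Comparison with the distribution $(2^{-i-1})_{i\ge0}$ gives $\sum_i\theta_i\log_2(1/\theta_i)\le\mathbb EI+1$. The expected cost of this stage is therefore $O(1+\mathbb E\log^+x(S_0))$.

We now make repeated attempts. Each begins at a time $t$ at which the density is flat, conditionally on $I$ and the outcomes of earlier attempts. Using (a), choose a set $X$ of $\lceil c_0n\rceil$ states, each with a chosen path of length $\lambda$ to $Z_{t+\lambda}$. Flatness gives $c_0/2\le\mathbb P(S_t\in X)\le1/2$.

If $S_t\notin X$, the attempt has outcome 0. Otherwise follow the chosen path. If the first slip occurs at step $i\le\lambda$, stop with outcome $i$. If there is no slip, the attempt succeeds and we set $\tau=t+\lambda$.

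The slip times are independent of $S_t$, and one step along edges multiplies the $\ell_2$ norm of a density by at most $d$. Given outcome $i$, the density therefore has norm at most $(4/c_0)d^i$. We restore flatness with $O(i+1)$ random actions and try again.

Conditionally on earlier outcomes, an attempt and its restoration have expected length $O\big(\sum_{i=0}^{\lambda-1}(1-\xi)^i\big)$. The attempt succeeds with probability at least $(c_0/2)(1-\xi)^\lambda$. The expected total length of the attempts is thus
$$O\Big((1-\xi)^{-\lambda}\sum_{i=0}^{\lambda-1}(1-\xi)^i\Big)=O\Big(\sum_{i=1}^{\lambda}(1-\xi)^{-i}\Big).$$
Adding the cost of the first stage proves (b). $\blacksquare$
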